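# One Extra Variable Convexifies $C^{1,1}$ Pseudoconvex Optimization on Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

We ask which optimization problems fall within the theory of monotone equilibrium problems. Let $g$ be pseudoconvex, with locally Lipschitz gradient, on an open convex subset of a Hilbert space. We prove that on every compact convex subset $\psi(g(x))=\min_{\tau>0}W(\tau x,\tau)$, where $\psi$ is strictly increasing and $W$ is convex with Lipschitz gradient. We also treat a merely continuous $g$ on an open convex subset of $\mathbb R^n$. Such formulas, with $W$ not necessarily smooth, hold on all compact convex subsets if and only if each of these subsets carries a monotone bifunction that is convex in $y$ and has the sign of $g(y)-g(x)$. Examples show that the extra variable is needed and that a Hölder gradient is not enough. As an application, we obtain an exact linear scalarization of parametric vector optimization problems with finitely many uniformly smooth pseudoconvex criteria, over compact convex feasible sets and a compact parameter space.

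## 1. Introduction

Vector equilibrium problems were introduced so that variational inequalities and optimization problems with several criteria could be studied together. Much of their stability theory rests on two hypotheses: the bifunction $f(x,y)$ is monotone, and it is convex in $y$.

In 2005, Cheng and Zhu [1] derived lower semicontinuity of a solution mapping by writing it as a union of scalarized solution mappings. In 2008, Gong [2] carried this method over to weak vector equilibrium problems under strict monotonicity, and Peng and Chang [3] later required strictness only at the reference parameter. The bifunction $g(y)-g(x)$ of an optimization problem is never strictly monotone. For this reason, Preechasilp and Wangkeeree [4] in 2015 replaced strict monotonicity by monotonicity together with strict convexity in $y$, and so covered strictly convex objectives.

An optimization problem, however, depends only on the *sign* of $g(y)-g(x)$. Other bifunctions with that sign may be monotone and convex in $y$ when $g$ is not convex. Linear fractional problems, for instance, have a monotone reformulation, which Yen and Phuong [5] used to study their stability. This raises the question of exactly which objectives the monotone theory covers.

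The corresponding question for convex optimization is classical. De Finetti [6] and Fenchel [7] showed that a quasiconvex function need not become convex under any increasing change of scale, and Kannai [8] gave conditions under which it does. Second-order smoothness together with strong convexity of the level sets is sufficient on compact sets (see [9]), but smoothness alone is not. In another direction, Charnes and Cooper [10] and Schaible [11] turned fractional programs into convex programs by a projective substitution with one additional variable. Their substitution uses the explicit form of the objective as a ratio.

In this paper we show that no such form is needed, and that the two questions have the same answer.

* Every pseudoconvex function with locally Lipschitz gradient, on an open convex subset of a Hilbert space, satisfies
$$\psi(g(x))=\min_{\tau>0}W(\tau x,\tau)\tag{1}$$
on each compact convex subset. Here $\psi$ is strictly increasing and $W$ is convex with Lipschitz gradient (Theorem 11). The idea is to place $x$ on the ray through $(x,1)$ at a height equal to $\|\nabla g(x)\|$ times a function of $g(x)$.
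* For continuous functions on open convex subsets of $\mathbb R^n$, three properties are equivalent when each is required on all compact convex subsets. They are formula (1) with a convex $W$, the existence of a monotone bifunction convex in $y$ with the sign of $g(y)-g(x)$, and a weighted Jensen inequality (Theorem 14).

To our knowledge, both results are new. They are existence theorems, and we make no claim about the cost of evaluating $W$.

Section 2 collects the definitions and tools. Section 3 proves the two results and gives examples showing that their hypotheses are needed. Section 4 treats parametric vector optimization.

## 2. Preliminaries

Throughout, $X$ is a real Hilbert space, $\Omega\subset X$ is open and convex, $K$ denotes a nonempty compact convex subset of $\Omega$, and $M$ is a nonempty compact topological space. We put $C=\mathbb R^m_+$ and $\Lambda=\{\xi\in C:\sum_i\xi_i=1\}$. Gradients are taken with respect to the variable in $X$. The symbol $\min$ always means that the minimum is attained.

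Let $A:M\rightrightarrows K$ and $f:K\times K\times M\to\mathbb R^m$. The parametric weak vector equilibrium problem has the solution set and $\xi$-solution sets
$$S(\mu)=\{x\in A(\mu): f(x,y,\mu)\notin-\operatorname{int}C,\ \forall y\in A(\mu)\},$$
$$S_\xi(\mu)=\{x\in A(\mu): \langle\xi,f(x,y,\mu)\rangle\ge0,\ \forall y\in A(\mu)\},\qquad \xi\in\Lambda .$$
For $g:\Omega\times M\to\mathbb R^m$, the weak vector optimization problem has the solution set
$$S^{\rm OP}(\mu)=\{x\in A(\mu): g(y,\mu)-g(x,\mu)\notin-\operatorname{int}C,\ \forall y\in A(\mu)\}.$$

**Definition 1.** A mapping $F:M\rightrightarrows X$ is *lower semicontinuous* at $\mu_0$ if every open set meeting $F(\mu_0)$ meets $F(\mu)$ for all $\mu$ near $\mu_0$. It is *upper semicontinuous* at $\mu_0$ if every open set containing $F(\mu_0)$ contains $F(\mu)$ for all $\mu$ near $\mu_0$. It is *continuous* at $\mu_0$ if it is both.

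**Definition 2.** A differentiable function $g:\Omega\to\mathbb R$ is *pseudoconvex* if $g(y)<g(x)$ implies $\langle\nabla g(x),y-x\rangle<0$.

The critical points of such a function are global minimizers. The function is also quasiconvex [12], so
$$g(y)\le g(x)\ \Longrightarrow\ \langle\nabla g(x),y-x\rangle\le0.\tag{2}$$

**Definition 3.** A bifunction $f:K\times K\to\mathbb R$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$, and *skew* if equality always holds. It is a *monotone model* of a real function $g$ on $K$ if it is monotone, each $f(x,\cdot)$ is convex, and
$$\operatorname{sign}f(x,y)=\operatorname{sign}\,(g(y)-g(x)),\qquad\forall x,y\in K .$$

**Definition 4.** A *convex lift* of $g$ on $K$ is a pair $(\psi,W)$ such that $\psi$ is continuous and strictly increasing on an interval containing $g(K)$, the function $W:X\times\mathbb R\to\mathbb R$ is convex, and (1) holds for all $x\in K$.

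**Remark 5.** One lift serves all convex constraints at once. If $A\subset K$ is convex, then so is $\widehat A=\{(\tau x,\tau):x\in A,\ \tau>0\}$. By (1), the minimizers of $g$ on $A$ are exactly the points $z/\tau$ for which $(z,\tau)$ minimizes $W$ on $\widehat A$.

We shall use three known results and one elementary lemma.

**Lemma 6** (Azagra and Mudarra [13]). *Let $E$ be a subset of a Hilbert space $H$, and let $w:E\to\mathbb R$ and $G:E\to H$. Assume that for some $c>0$,*
$$w(b)-w(a)-\langle G(a),b-a\rangle\ge c\,\|G(a)-G(b)\|^2,\qquad\forall a,b\in E .$$
*Then there is a convex function $W:H\to\mathbb R$ with Lipschitz gradient such that $W=w$ and $\nabla W=G$ on $E$.*

**Lemma 7** (see [14, Theorem 35.1]). *A finite concave-convex function on a product of open convex subsets of $\mathbb R^n$ is Lipschitz on every compact subset of that product.*

**Lemma 8** (Ky Fan's inequality and Minty's lemma; see [15]). *Let $A\subset X$ be nonempty, compact and convex. Let $h:A\times A\to\mathbb R$ be continuous, monotone, convex in the second variable and zero on the diagonal. Then $\{x\in A:h(x,y)\ge0,\ \forall y\in A\}$ is nonempty, compact and convex.*

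**Lemma 9.** *Let $\theta:[0,1]\to\mathbb R$ be $1$-Lipschitz, with $\theta(0)=0$ and $\theta>0$ on $(0,1]$. Put $e_\theta(0)=0$ and*
$$e_\theta(t)=\exp\Big(-\int_t^1\frac{d\eta}{\theta(\eta)}\Big),\qquad 0<t\le1 .$$
*Then $e_\theta$ is continuous and strictly increasing, and $e_\theta'=e_\theta/\theta$ is nondecreasing on $(0,1]$. In particular, $e_\theta$ is convex.*

*Proof.* From $\theta(t)\le t$ we get $e_\theta(t)\le t$, which gives continuity at $0$. The function $\log(e_\theta/\theta)$ is locally Lipschitz on $(0,1]$, and its derivative is $(1-\theta')/\theta\ge0$ almost everywhere. $\square$

## 3. Main Results

We begin with a substitute for the gradient inequality of convex functions. Its essential feature is that the correcting factor $\tau(y)$ does not depend on $x$. The parameter is included for use in Section 4.

**Theorem 10.** *Let $g:\Omega\times M\to\mathbb R$, and put $g_*(\mu)=\min_Kg(\cdot,\mu)$. Assume the following:*

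1. *$g(\cdot,\mu)$ is pseudoconvex on $\Omega$ for each $\mu\in M$;*
2. *$g$ and $\nabla g$ are continuous on $K\times M$;*
3. *there are $r,L>0$ such that each closed ball of radius $r$ centered in $K$ lies in $\Omega$, and every $\nabla g(\cdot,\mu)$ is $L$-Lipschitz on each such ball.*

*Then there exist $\kappa>0$, a strictly increasing $C^1$ function $\psi:[0,1]\to[0,\frac12]$, a continuous mapping $p:K\times M\to X$ and a function $\tau:K\times M\to[1,\infty)$ with the following properties. The function $u=\psi(\kappa(g-g_*))$ is defined on $K\times M$. For every $\mu$, which we omit from the notation, and all $x,y\in K$,*
$$u(y)-u(x)-\tau(y)\langle p(x),y-x\rangle\ \ge\ \tfrac1{36}\big(\|p(x)-p(y)\|^2+|u(x)-u(y)|^2\big).\tag{3}$$
*Moreover, $p(x)$ is a positive multiple of $\nabla g(x)$ whenever $g(x)>g_*$.*

*Proof.* **Step 1: normalization.** We may take $r\le2$. Replace $g$ by $\kappa(g-g_*)$, and let $T$ and $\Gamma$ be the maxima of $g$ and $\|\nabla g\|$ on $K\times M$. For small $\kappa$ we have
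$$T\le1,\qquad \Gamma\operatorname{diam}K\le1,\qquad \Gamma+\sqrt{\Gamma^2+2T}\le r,\tag{4}$$
$$g(y+v)\le g(y)+\langle\nabla g(y),v\rangle+\tfrac12\|v\|^2,\qquad y\in K,\ \|v\|\le r.\tag{5}$$

**Step 2: construction.** For $t\in[0,1]$ put
$$\chi(t)=\min\Big\{t,\ \min_{(z,\mu)\in K\times M}\big[\|\nabla g(z,\mu)\|+(t-g(z,\mu))_+\big]\Big\}.$$
This function is nondecreasing and $1$-Lipschitz, and $\chi(g(x))\le\|\nabla g(x)\|$ on $K$. It is positive for $t>0$, because $g$ vanishes at every critical point in $K$.

Put $\theta=2^{-15}\chi^4$, and define $\psi$ by $\psi(0)=0$ and $\psi'=\theta(1)e_\theta$. By Lemma 9, on $(0,1]$ the function $\psi''=\psi'/\theta$ is nondecreasing, and
$$0<\psi''\le1,\qquad 0<\psi'=\theta\psi''\le\theta .\tag{6}$$
In particular $0\le\psi\le\frac12$. Put $a=\chi\psi'$ and $u=\psi\circ g$. If $g(x)>0$, define
$$n(x)=\frac{\nabla g(x)}{\|\nabla g(x)\|},\qquad p(x)=a(g(x))\,n(x),\qquad \tau(x)=\frac{\|\nabla g(x)\|}{\chi(g(x))}\ge1 .$$
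If $g(x)=0$, define $p(x)=0$ and $\tau(x)=1$. Since $a$ is continuous and $a(0)=0$, the mapping $p$ is continuous on $K\times M$.

**Step 3: estimates for $\psi$.** Fix $\mu$ and $x,y\in K$. Write
$$t=g(x),\qquad s=g(y),\qquad \delta=s-t,\qquad D=\psi(s)-\psi(t)-\psi'(t)\delta .$$
Let $\Delta$ be the left side of (3), and put $N=\|p(x)-p(y)\|^2+|u(x)-u(y)|^2$. We must show that $N\le36\Delta$.

By (6), $\psi'\le\psi''\le1$, and $0\le a'\le2\psi''$ almost everywhere. Hence, with $\omega=|\psi'(s)-\psi'(t)|$,
$$|\psi(s)-\psi(t)|\le\omega,\qquad |a(s)-a(t)|\le2\omega,\qquad D\ge\int_t^s(\psi'(\eta)-\psi'(t))\psi''(\eta)\,d\eta=\frac{\omega^2}2.\tag{7}$$
If $t=0$, then $\Delta=D$ and $N\le5\omega^2\le10\Delta$.

From now on let $t>0$, and write $\chi_t=\chi(t)$ and $\theta_t=\theta(t)$. Since $\psi''$ is nondecreasing,
$$D\ge\psi'(t)\frac{\delta^2}{2\theta_t}\qquad\text{if }\delta\ge0.\tag{8}$$
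Since $\theta$ is nondecreasing, $\psi'(\eta)\le\psi'(t)e^{-(t-\eta)/\theta_t}$ for $\eta\le t$. Therefore
$$\psi(t)-\psi(s)\le\psi'(t)\,\theta_t\big(1-e^{-|\delta|/\theta_t}\big)\qquad\text{if }\delta<0.\tag{9}$$
Using $1-e^{-c}\le2c/(2+c)$ for $c\ge0$, we obtain from (8) and (9), for either sign of $\delta$,
$$D\ge\psi'(t)\frac{\delta^2}{2\theta_t+|\delta|}.\tag{10}$$

**Step 4: the geometric estimate.** Put
$$\rho=\|\nabla g(y)\|,\qquad \ell=\langle n(x),y-x\rangle,\qquad E=\chi_t\,\tau(y)\,\ell,$$
so that $\Delta=D-\psi'(t)(E-\delta)$.

Suppose that $2\delta\le\rho^2$. Put $R=\sqrt{\rho^2-2\delta}$ and $v=Rn(x)-\nabla g(y)$. By (4), $\|v\|\le\rho+R\le r$. By (5),
$$g(y+v)\le s+\tfrac12\|v+\nabla g(y)\|^2-\tfrac12\rho^2=t .$$
Now (2) gives $\langle n(x),y+v-x\rangle\le0$, that is,
$$\ell\le\langle n(x),\nabla g(y)\rangle-\sqrt{\rho^2-2\delta}.\tag{11}$$

**Step 5: the case $\delta\ge-\chi_t^2/64$.** Here $\rho\ge\chi(s)\ge\chi_t/2$. Thus $s>0$, and $d=\|n(x)-n(y)\|$ is defined. We claim that
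$$\psi'(t)\big(E-\delta+\tfrac14\chi_t^2d^2\big)\le\tfrac12D.\tag{12}$$

Suppose first that $|\delta|\le\chi_t^2/64$. Then $\zeta=2\delta/\rho^2$ satisfies $|\zeta|\le1$, and hence $1-\sqrt{1-\zeta}\le(\zeta+\zeta^2)/2$. Since $\langle n(x),\nabla g(y)\rangle=\rho(1-d^2/2)$, inequality (11) yields
$$\rho\ell\le\delta+\frac{2\delta^2}{\rho^2}-\frac{\rho^2d^2}2\le\delta+\frac{8\delta^2}{\chi_t^2}-\frac{\rho^2d^2}2 .$$
We have $E=\lambda\rho\ell$ with $\lambda=\chi_t/\chi(s)$. This factor satisfies $\lambda\le2$, $|\lambda-1|\le2|\delta|/\chi_t$ and $\lambda\rho^2\ge\chi_t^2/2$. Consequently
$$E\le\delta+\frac{18\delta^2}{\chi_t^2}-\frac{\chi_t^2d^2}4 .$$
As $2\theta_t+|\delta|\le\chi_t^2/36$, inequality (12) follows from (10).

Suppose next that $\delta>\chi_t^2/64$. Then $E\le\rho|\ell|\le1$ by (4), so
$$E-\delta+\tfrac14\chi_t^2d^2\le2\le\frac{2^{13}\delta^2}{\chi_t^4}=\frac{\delta^2}{4\theta_t}.$$
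Now (12) follows from (8).

By (12), $\Delta\ge\frac12D+\frac14\psi'(t)\chi_t^2d^2$. On the other hand, (7) gives $\|p(x)-p(y)\|\le a(t)d+2\omega$. Hence
$$N\le2a(t)^2d^2+9\omega^2\le2\psi'(t)\chi_t^2d^2+18D\le36\Delta .$$

**Step 6: the case $\delta<-\chi_t^2/64$.** By (11) and $\rho+R\le2$,
$$\ell\le\rho-R=\frac{2\delta}{\rho+R}\le\delta .$$
Since $\tau(y)\ge1$, it follows that $E\le-\chi_t^3/64$. Together with (9), this gives
$$\Delta=\psi(s)-\psi(t)-\psi'(t)E\ge\psi'(t)\Big(\frac{\chi_t^3}{64}-\theta_t\Big)\ge5\theta_t\psi'(t).$$
Moreover, $\|p(x)-p(y)\|\le2a(t)$ and $|u(x)-u(y)|\le\theta_t\psi'(t)\le a(t)$. By (6), $N\le5a(t)^2\le5\theta_t\psi'(t)\le\Delta$. This proves (3). $\square$

**Theorem 11.** *Let $g:\Omega\to\mathbb R$ have a locally Lipschitz gradient. The following statements are equivalent:*

(i) *$g$ is pseudoconvex on $\Omega$;*

(ii) *on every nonempty compact convex set $K\subset\Omega$, the function $g$ has a convex lift $(\psi,W)$ in which $\psi$ is $C^1$ and $\nabla W$ is Lipschitz on $X\times\mathbb R$.*

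*Proof.* (i)$\Rightarrow$(ii). Apply Theorem 10 with $M$ a single point. Its third assumption holds by compactness of $K$. For $x\in K$ put
$$J(x)=\tau(x)(x,1),\qquad G(x)=\big(p(x),-\langle p(x),x\rangle\big).$$
The mapping $J$ is injective, $G(x)$ is orthogonal to $(x,1)$, and
$$\langle G(x),J(y)-J(x)\rangle=\tau(y)\langle p(x),y-x\rangle .$$

Let $\Delta$ be the left side of (3), and put $b=\langle p(x),y-x\rangle$. Let $B$ be a bound for $|b|$ on $K\times K$. Since $\tau(y)\ge1$, we have $|b|\le|u(y)-u(x)|+\Delta$. Multiplying by $|b|$ and using (3), we get
$$b^2\le|u(y)-u(x)|^2+2B\Delta\le(36+2B)\Delta .$$
Furthermore,
$$\langle p(y),y\rangle-\langle p(x),x\rangle=\langle p(y)-p(x),y\rangle+b .$$
Since $K$ is bounded, there is $c>0$, independent of $x$ and $y$, such that
$$u(y)-u(x)-\langle G(x),J(y)-J(x)\rangle=\Delta\ge c\,\|G(x)-G(y)\|^2 .$$

Lemma 6, applied on $J(K)$, gives a convex function $W$ with Lipschitz gradient such that $W(J(x))=u(x)$ and $\nabla W(J(x))=G(x)$. The convex function $\tau\mapsto W(\tau x,\tau)$ has derivative $\langle G(x),(x,1)\rangle=0$ at $\tau(x)$. Its minimum is therefore $u(x)$, which is a strictly increasing $C^1$ function of $g(x)$.

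(ii)$\Rightarrow$(i). Let $g(y)<g(x)$, take $K=[x,y]$, and put $u=\psi\circ g$. Let $\tau_x$ and $\tau_y$ attain the minima in (1). For $0<\lambda<1$, the point $(1-\lambda)\tau_x(x,1)+\lambda\tau_y(y,1)$ is a positive multiple of $(x+\lambda'(y-x),1)$, where $\lambda'=\lambda\tau_y/((1-\lambda)\tau_x+\lambda\tau_y)$. Convexity of $W$ gives
$$u(x+\lambda'(y-x))\le u(x)-\lambda\,(u(x)-u(y)).$$
Letting $\lambda\to0$, we find $\psi'(g(x))\langle\nabla g(x),y-x\rangle<0$. Since $\psi'\ge0$, the function $g$ is pseudoconvex. $\square$

**Remark 12.** The classical problem [6–8] asks for (1) with no extra variable. In contrast with the positive result recalled from [9], Theorem 11 allows level sets that are flat or whose curvature vanishes to any order. In contrast with [10, 11], it assumes no algebraic form for $g$. The device of building a convex function from a system of inequalities such as (3) is familiar from Afriat's work [16].

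The next example, of the classical type, shows that the extra variable cannot be omitted.

**Example 13.** Let $\Omega=(-1,1)\times\mathbb R$, $K=[-\frac12,\frac12]^2$ and
$$g(x)=\frac{x_2+x_1^4}{1+x_1}.$$
This function is analytic and pseudoconvex, and it is constant on no nondegenerate segment.

Suppose that $\psi\circ g$ is convex on $K$ for a strictly increasing $\psi$. Since $g(0,c)=c$, the function $\psi$ is convex on $[-\frac12,\frac12]$. Choose an interior point $c$ at which $\psi$ has a second-order expansion. Then $\psi'(c)>0$. For small $\varepsilon>0$, the function $g$ takes the values $c\pm\varepsilon^2$ at the points
$$\big(\pm\varepsilon,\ (c\pm\varepsilon^2)(1\pm\varepsilon)-\varepsilon^4\big)\in K,$$
and the value $c+\varepsilon^3-\varepsilon^4$ at their midpoint. Convexity would give $\psi'(c)\varepsilon^3\le O(\varepsilon^4)$, which is impossible.

We now drop smoothness and characterize the objectives that have monotone models.

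**Theorem 14.** *Let $X=\mathbb R^n$, and let $g:\Omega\to\mathbb R$ be continuous. If one of the following statements holds for every nonempty compact convex set $K\subset\Omega$, then all of them do.*

(i) *$g$ has a monotone model on $K$.*

(ii) *$g$ has a monotone model on $K$ that is skew and Lipschitz.*

(iii) *$g$ has a convex lift on $K$.*

(iv) *There are a convex set $Z$ in a real vector space, a convex function $w:Z\to\mathbb R$, affine mappings $\alpha:Z\to\mathbb R^n$ and $\beta:Z\to(0,\infty)$, and a continuous strictly increasing $\psi$ such that*
$$\psi(g(x))=\min\{w(z):z\in Z,\ \alpha(z)/\beta(z)=x\},\qquad\forall x\in K .$$

(v) *There are $\sigma:K\to(0,\infty)$ and a continuous strictly increasing $\psi$ such that $u=\psi\circ g$ satisfies, for all convex combinations of points of $K$,*
$$u\Big(\sum_i\lambda_ix_i\Big)\le\frac{\sum_i\lambda_i\sigma(x_i)u(x_i)}{\sum_i\lambda_i\sigma(x_i)}.\tag{13}$$

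*Proof.* Given $K$, fix a compact convex set $K_1\subset\Omega$ with $K\subset\operatorname{int}K_1$.

(i)$\Rightarrow$(ii). Let $h$ be a monotone model on $K_1$. For $x,y\in K_1$, let $H(x,y)$ be the supremum of $\sum_i\lambda_ih(x_i,y)$ over all convex combinations $x=\sum_i\lambda_ix_i$ in $K_1$. If also $y=\sum_j\nu_jy_j$, then
$$\sum_i\lambda_ih(x_i,y)+\sum_j\nu_jh(y_j,x)\le\sum_{i,j}\lambda_i\nu_j\big(h(x_i,y_j)+h(y_j,x_i)\big)\le0 .$$
Hence
$$h(x,y)\le H(x,y)\le-H(y,x)\le-h(y,x).$$
Thus $H$ is finite. By construction it is concave in $x$ and convex in $y$.

The skew bifunction $f(x,y)=\frac12(H(x,y)-H(y,x))$ is also concave-convex. It lies between $h(x,y)$ and $-h(y,x)$, both of which have the sign of $g(y)-g(x)$. By Lemma 7, it is Lipschitz on $K\times K$.

(ii)$\Rightarrow$(iii). We may assume that $g$ is not constant on $K$. Let $f$ be as in (ii). If $g(y)<g(x)$, then convexity of $f(x,\cdot)$ shows that $g<g(x)$ on the segment $(x,y]$.

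Join a minimizer of $g$ on $K$ to a maximizer $x_1$, and let $x_0$ be the last minimizer on this segment. Put $x_s=(1-s)x_0+sx_1$. By the preceding observation, $s\mapsto g(x_s)$ is an increasing homeomorphism of $[0,1]$ onto $g(K)$. After composing $g$ with its inverse, we may assume that $g(x_s)=s$.

The function $\varphi(s,y)=f(x_s,y)$ is concave in $s$, convex in $y$, and has the sign of $g(y)-s$. After scaling $f$, it is $1$-Lipschitz in $s$. If $g(y)>0$, let $-\sigma(y)$ be the left derivative of $\varphi(\cdot,y)$ at $g(y)$. By concavity, $\sigma(y)\ge\varphi(0,y)/g(y)>0$ and
$$\varphi(s,y)\le\sigma(y)\,(g(y)-s),\qquad 0\le s\le1.\tag{14}$$
If $g(y)=0$, put $\sigma(y)=1$.

The function $\theta(s)=\min\{-\varphi(s,y):y\in K,\ g(y)=0\}$ satisfies the assumptions of Lemma 9. Put $\psi=e_\theta$ and $u=\psi\circ g$. Then
$$\psi'(s)\varphi(s,y)\le\sigma(y)\,(u(y)-\psi(s)),\qquad 0<s\le1,\ y\in K.\tag{15}$$
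For $g(y)>0$, this follows from (14) and the convexity of $\psi$. For $g(y)=0$, it follows from $\varphi(s,y)\le-\theta(s)$ and $\psi'\theta=\psi$.

For $x\in K$ with $s=g(x)>0$, let $p(x)$ be a subgradient at $x$ of the convex function $\psi'(s)\varphi(s,\cdot)$ on $K$. These functions have a common Lipschitz constant, so $p$ can be chosen bounded. Put $p(x)=0$ if $g(x)=0$. Since $\varphi(g(x),x)=0$ and $u\ge0$, inequality (15) gives
$$\langle p(x),y-x\rangle\le\sigma(y)\,(u(y)-u(x)),\qquad x,y\in K.\tag{16}$$
Define the finite convex function
$$W(z,\tau)=\sup_{x\in K}\big[u(x)+\langle p(x),z-\tau x\rangle\big].$$
Taking $x=y$ shows that $W(\tau y,\tau)\ge u(y)$ for all $\tau$. By (16), equality holds at $\tau=1/\sigma(y)$.

(iii)$\Rightarrow$(iv). Take $Z=\mathbb R^n\times(0,\infty)$ and $w=W$, and let $\alpha$ and $\beta$ be the two coordinate projections.

(iv)$\Rightarrow$(v). For $x\in K$ choose a minimizer $z_x$, and put $\sigma(x)=1/\beta(z_x)$. Given a convex combination $\sum_i\lambda_ix_i$, put
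$$\nu_i=\frac{\lambda_i\sigma(x_i)}{\sum_j\lambda_j\sigma(x_j)},\qquad z=\sum_i\nu_iz_{x_i}.$$
Then $\alpha(z)/\beta(z)=\sum_i\lambda_ix_i$ and $w(z)\le\sum_i\nu_iu(x_i)$. This proves (13).

(v)$\Rightarrow$(i). Take $u$ and $\sigma$ for the set $K_1$. For $x\in K$ and $y\in K_1$ put
$$k(x,y)=\inf\sum_i\lambda_i\sigma(y_i)\big(u(y_i)-u(x)\big),$$
where the infimum runs over all convex combinations $y=\sum_i\lambda_iy_i$ in $K_1$. The function $k(x,\cdot)$ is convex, with values in $[-\infty,\infty)$, and
$$k(x,y)\le\sigma(y)\,(u(y)-u(x)).\tag{17}$$
By (13), $k(x,y)\ge0$ whenever $u(y)\ge u(x)$. In particular $k(x,x)=0$. Since $x\in\operatorname{int}K_1$, it follows that $k(x,\cdot)$ is finite.

Suppose that $u(y)>u(x)$ but $k(x,y)=0$. Then there are combinations for $y$ whose sums $c_j\ge0$ tend to $0$. Mix each of them with the point $x$, giving $x$ the weight $\varepsilon\in(0,1)$. By (13),
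$$u(\varepsilon x+(1-\varepsilon)y)-u(x)\le\frac{c_j}{\varepsilon\sigma(x)}\longrightarrow0 .$$
Letting $\varepsilon\to0$ gives $u(y)\le u(x)$, a contradiction.

Thus $h(x,y)=\sigma(x)k(x,y)$ is convex in $y$ and has the sign of $g(y)-g(x)$. By (17), it is bounded above by the skew bifunction $\sigma(x)\sigma(y)(u(y)-u(x))$. Hence it is monotone. $\square$

**Remark 15.** The closest earlier result that we know is Fishburn's theorem [17]. It represents a skew *bilinear* functional with transitive indifference in terms of two linear functionals, which leads to Chew's weighted utility [18]. The implication (ii)$\Rightarrow$(v) is a convex counterpart of that theorem. Skew concave-convex functions were used by Krauss [19] to represent monotone operators, and our step (i)$\Rightarrow$(ii) is in the spirit of his construction. John [20] used such functions to represent nontransitive preferences.

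The following observation is used in the next two examples. Let $f$ be as in Theorem 14(ii), and put
$$\mathcal M=\{(x,v)\in K\times\mathbb R^n:\langle v,y-x\rangle\le f(x,y),\ \forall y\in K\}.$$
This set is closed, and its fibers over $\operatorname{int}K$ are nonempty and uniformly bounded. Since $f$ is skew,
$$\langle v,x'-x\rangle\le\langle v',x'-x\rangle,\qquad (x,v),(x',v')\in\mathcal M.\tag{18}$$
If $(x,v)\in\mathcal M$, then $\langle v,y-x\rangle<0$ for every $y\in K$ with $g(y)<g(x)$. So $v\neq0$ unless $x$ minimizes $g$ on $K$. If $x\in\operatorname{int}K$ and $g$ has a nonzero gradient at $x$, then $v$ is a positive multiple of that gradient.

The first example shows that, in Theorem 11, a Hölder gradient does not guarantee even a nonsmooth lift.

**Example 16.** For $j\ge1$ put
$$\delta_j=\frac1{(j+1)\log^2(j+1)},\qquad \varepsilon_j=\frac1{8(j+1)\log(j+1)}.$$
Define a bounded sequence by $t_0=0$ and $t_{2j}-t_{2j-1}=t_{2j-1}-t_{2j-2}=\delta_j$. Let
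$$b(t)=\delta_j\varepsilon_j\sin^2\frac{\pi(t-t_{2j-2})}{2\delta_j}\qquad\text{on }[t_{2j-2},t_{2j}],$$
and let $b=0$ elsewhere. Then $b\in C^1(\mathbb R)$ and $|b'|\le\frac14$. For each $\gamma\in(0,1)$, the sequence $\varepsilon_j/\delta_j^\gamma$ is bounded, so $b'$ is $\gamma$-Hölder.

On $\Omega=(-2,2)\times\mathbb R$, define $g$ implicitly by $x_2=g+b(g)x_1$. Its level sets are segments, and
$$\nabla g=\frac{(-b(g),1)}{1+b'(g)x_1}.$$
Thus $g$ is pseudoconvex, and $\nabla g$ is locally $\gamma$-Hölder for every $\gamma<1$.

Suppose that the statements of Theorem 14 hold. Let $z_i=(0,t_i)$ for even $i$ and $z_i=(1,t_i+b(t_i))$ for odd $i$. Choose $K$ containing these points in its interior. There is a bounded sequence $\lambda_i>0$ with $(z_i,\lambda_i(-b(t_i),1))\in\mathcal M$. Applying (18) to consecutive points gives
$$(1+\varepsilon_j)\lambda_{2j-2}\le\lambda_{2j-1}\le(1-\varepsilon_j)\lambda_{2j}.$$
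Since $\sum_j\varepsilon_j=\infty$, we get $\lambda_{2j}\to\infty$, a contradiction.

The second example shows that the maximum of two linear fractional functions may have no lift of the form in Theorem 14(iv), however many variables are added.

**Example 17.** Let $\Omega=\{x\in\mathbb R^3:x_3>0\}$ and $g(x)=\max\{x_1,x_2/x_3\}$. Suppose that the statements of Theorem 14 hold. Choose $K$ whose interior contains the points $z(t,w)=(t,tw,w)$ for $t\in[0,1]$ and $w\in\{1,2\}$.

Approach $z(t,w)$ from each of the two regions where $g$ is smooth. This yields bounded positive functions $a$ and $b$ such that the fiber of $\mathcal M$ over $z(t,w)$ contains both $a(t,w)(1,0,0)$ and $b(t,w)(0,1,-t)$. For $s<t$, inequality (18) at $z(s,w)$ and $z(t,w')$ reads
$$\max\{a(s,w),\,w'b(s,w)\}\le\min\{a(t,w'),\,w\,b(t,w')\}.$$
Hence, for $t_0<t_1<t_2<t_3<t_4$,
$$4b(t_0,1)\le2b(t_1,2)\le a(t_2,2)\le a(t_3,1)\le b(t_4,1).$$
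Thus $b(t,1)\ge4b(s,1)$ whenever $s<t$. This is impossible for a bounded positive function on $[0,1]$.

## 4. Vector Optimization Problem

In this section, $X$ is again a Hilbert space and $g=(g_1,\dots,g_m):\Omega\times M\to\mathbb R^m$. We construct a bifunction that satisfies the monotonicity and convexity hypotheses of [4], although $g$ may be neither $C$-convex nor $C$-convexlike.

**Theorem 18.** *Assume that each $g_i$ satisfies the three assumptions of Theorem 10. Then there is a continuous mapping $f:K\times K\times M\to\mathbb R^m$ such that, for all $i$ and $\mu$:*

(i) *$f_i(\cdot,\cdot,\mu)$ is a monotone model of $g_i(\cdot,\mu)$ on $K$;*

(ii) *if $g_i(\cdot,\mu)$ is constant on no nondegenerate segment of $K$, then $f_i(x,\cdot,\mu)$ is strictly convex for every $x\in K$.*

*Proof.* We treat one component and omit $i$ and $\mu$. Take $u$, $p$ and $\tau$ from Theorem 10. For $y\in K$ and $\sigma\in[0,1]$ put
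$$\Phi(y,\sigma)=\max_{z\in K}\big[\sigma u(z)+\langle p(z),y-z\rangle\big].$$
This function is continuous in $(y,\sigma,\mu)$ and convex in $(y,\sigma)$. We have $\Phi(y,\sigma)\ge\sigma u(y)$, and by (3) equality holds at $\sigma_y=1/\tau(y)\in(0,1]$. Define
$$k(x,y)=\max_{0\le\sigma\le1}\ \min_{0\le\sigma'\le1}\big[\sigma\Phi(y,\sigma')-\sigma'\Phi(x,\sigma)\big].\tag{19}$$
Then $k$ is continuous in $(x,y,\mu)$. The bracket is convex in $(y,\sigma')$, so $k$ is convex in $y$. The bracket is also concave in $\sigma$. By the minimax theorem, the maximum and minimum can be interchanged, and hence $k$ is skew.

Let $u(y)\ge u(x)$. For $\sigma=\sigma_x$, the bracket in (19) is at least $\sigma_x\sigma'(u(y)-u(x))$. For $\sigma'=\sigma_y$, it is at most $\sigma\sigma_y(u(y)-u(x))$. Therefore
$$0\le k(x,y)\le u(y)-u(x)\le\tfrac12.\tag{20}$$

Suppose that $u(y)>u(x)$. Apply the mean value theorem between $y$ and the last point of $[x,y]$ at which $g=g(x)$. This gives $z\in K$ with $g(z)>g_*$ and $\langle\nabla g(z),y-z\rangle>0$. Hence $\Phi(y,0)>0$. For $\sigma=\sigma_x$, the bracket is now positive for all $\sigma'\in[0,1]$, so $k(x,y)>0$. Thus $k$ is a monotone model of $g$.

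It remains to obtain strict convexity. Choose $\varepsilon>0$ so that $q(y)=2-\varepsilon\|y\|^2\ge1$ on $K$. For $|c|\le\frac12$ and $1\le q\le2$ put
$$\Psi(c,q)=\frac{cq}{q-c}=c+\frac{c^2}{q-c}.$$
This function is jointly convex, has the sign of $c$, and increases with $c$. It is nonincreasing in $q$, and strictly decreasing in $q$ when $c\ne0$. Define
$$f(x,y)=e^{4u(x)}\,\Psi\big(k(x,y),q(y)\big).$$
Then $f$ is continuous, convex in $y$, and has the sign of $k$.

To check monotonicity, we may assume that $c=k(x,y)\ge0$. By (20),
$$f(x,y)+f(y,x)\le c\,e^{4u(x)}\Big(\frac1{1-c}-\frac{e^{4c}}{1+c}\Big)\le0,$$
because $(1+c)/(1-c)\le1+4c\le e^{4c}$. This proves (i).

Suppose that $f(x,\cdot)$ is affine on a nondegenerate segment. Let $y$ be the midpoint of two distinct points $y_1,y_2$ of that segment. Let $\bar k$ and $\bar q$ be the averages of $k(x,y_j)$ and $q(y_j)$ over $j=1,2$. Then equality holds throughout
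$$\Psi(k(x,y),q(y))\le\Psi(k(x,y),\bar q)\le\Psi(\bar k,\bar q)\le\frac12\sum_{j=1}^2\Psi(k(x,y_j),q(y_j)).$$
Since $q(y)>\bar q$, we must have $k(x,y)=0$. Hence $g$ is constant on the segment, which proves (ii). $\square$

**Theorem 19.** *Let $g$ and $f$ be as in Theorem 18, and let $A:M\rightrightarrows K$ have nonempty closed convex values. Then every $S_\xi(\mu)$ is nonempty, compact and convex, and*
$$S^{\rm OP}(\mu)=S(\mu)=\bigcup_{\xi\in\Lambda}S_\xi(\mu),\qquad\forall\mu\in M.\tag{21}$$
*Assume in addition that:*

(i) *$A$ is continuous at $\mu_0$;*

(ii) *no $g_i(\cdot,\mu_0)$ is constant on a nondegenerate segment of $K$.*

*Then each $S_\xi(\mu_0)$ is a singleton, and the mappings $S_\xi$ and $S^{\rm OP}$ are continuous at $\mu_0$.*

*Proof.* The first assertion is Lemma 8. The equality $S^{\rm OP}=S$ follows from Theorem 18(i). If $x\in S(\mu)$, then the convex set $f(x,A(\mu),\mu)+C$ does not meet $-\operatorname{int}C$. Separation gives $\xi\in\Lambda$ with $x\in S_\xi(\mu)$. The reverse inclusion is immediate, so (21) holds.

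The rest follows the argument of [4]. Suppose that $x_0\ne x_1$ both lie in $S_\xi(\mu_0)$. Monotonicity gives $\langle\xi,f(x_0,x_1,\mu_0)\rangle=0$. Strict convexity then gives $\langle\xi,f(x_0,\frac12(x_0+x_1),\mu_0)\rangle<0$, a contradiction.

Let $\mu_\alpha\to\mu_0$ and $x_\alpha\in S_{\xi_\alpha}(\mu_\alpha)$. Along a subnet, $(\xi_\alpha,x_\alpha)\to(\xi,x)\in\Lambda\times K$. Upper semicontinuity of $A$ gives $x\in A(\mu_0)$. Lower semicontinuity of $A$ and continuity of $f$ then give $x\in S_\xi(\mu_0)$. Hence every $S_\xi$ is upper semicontinuous at $\mu_0$, and by (21) so is $S^{\rm OP}$.

Each $S_\xi$ has nonempty values and is single-valued at $\mu_0$, so it is also lower semicontinuous there. The union (21) inherits this property. $\square$

**Remark 20.** Theorem 17 of [4] assumes that $g(\cdot,\mu_0)$ is $C$-strictly convex and that every $g(\cdot,\mu)$ is $C$-convexlike. Theorem 19 needs neither condition. It does require smooth pseudoconvex criteria, and its spaces are less general. Continuity of $S^{\rm OP}$ alone can also be obtained by a direct domination argument. The new part is the monotone model and the exact scalarization (21), with a single $f$ serving all convex constraints in $K$.

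The last example shows that (21) can hold when weighted sums of the criteria themselves miss a solution.

**Example 21.** Take $\Omega$, $K$ and $g_1=g$ from Example 13, and put $g_2(x)=x_1^2-x_2$. Let $M=[-\frac14,\frac14]$, $\mu_0=0$ and
$$A(\mu)=\{(s,2s+\mu):|s|\le\tfrac18\}.$$
All assumptions of Theorem 19 hold. On $A(0)$ we have
$$g_1=\frac{s(2+s^3)}{1+s},\qquad g_2=-s(2-s).$$
These have opposite signs for $s\ne0$, so the origin belongs to $S^{\rm OP}(0)$.

If the origin minimized $\xi_1g_1+\xi_2g_2$ on $A(0)$ for some $\xi\in\Lambda$, the first-order condition would force $\xi_1=\xi_2$. But $g_1+g_2=-s^2+O(s^3)$, so it minimizes no weighted sum. In particular, $(g_1,g_2)$ is not $C$-convexlike on $A(0)$. Nevertheless, by Theorem 19, the origin is the only point of $S_\xi(0)$ for some $\xi\in\Lambda$.

## 5. Conclusions

On compact convex subsets of its domain, a pseudoconvex function with locally Lipschitz gradient is, after a change of scale, the minimum along rays of a convex function with Lipschitz gradient in one more variable. For continuous functions in finite dimensions, convex lifts exist on all such subsets exactly when monotone models do. Smooth pseudoconvex vector optimization over compact convex sets is therefore covered by the scalarization and stability theory of monotone equilibrium problems. Functions with only a Hölder gradient, and maxima of linear fractional functions, can fail to have monotone models.
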